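# Reversible encoders and palindromes of strongly controllable group systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mackenthun observed that the forward and backward encoders of a nonabelian group system need not agree. We ask whether a system invariant under time reversal has any encoder that respects this invariance. Our systems are complete, time invariant, strongly controllable group systems over finite groups, with $N$ inputs at each time, and the reversal is a group automorphism. We give a necessary and sufficient condition for a reversible minimal encoder to exist. It holds if the system is abelian or $4\nmid N$. Up to conjugacy commuting with the reversal, there are $\tau(N)^2$ systems for odd $N$, $\tau(N)^2/2$ for $N\equiv2\pmod 4$, and infinitely many for $4\mid N$, where $\tau$ counts divisors. If we drop minimality and allow an auxiliary memoryless system, a reversible encoder exists exactly when, for any two distinct axes, every codeword is a product of palindromes about those axes. This follows from a classification, up to such auxiliary systems, of all flips of full shifts that share a fixed point with the shift.

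## 1. INTRODUCTION

Kitchens [1] proved that a mixing group shift over a finite group is conjugate to a full shift. Forney and Trott [2], and Loeliger and Mittelholzer [3], obtained minimal shift register encoders, whose inputs select short codewords called generators. The output is a product of generators, so a nonabelian system requires a choice of order. Mackenthun [4] compared the orders that arise when time runs forward and backward. He found that the outputs agree in an abelian system, can differ in a nonabelian one, and are always related by a symmetry of the shift register trellis.

Suppose now that reading any codeword backward, with a fixed relabeling of the alphabet, gives a codeword. Reversal takes a forward product of generators to a backward product, so the encoders of [4] need not respect it. Does this asymmetry belong to those encoders, or to the system itself? Call an encoder *reversible* if reversing its output amounts to reversing and relabeling its input. In this paper we ask when a reversible encoder exists. The systems are those described in the abstract.

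For minimal encoders, the answer is a finite condition on states. Each state reachable from the identity along a time interval must also be the final state of a palindromic path on that interval (Theorem 2). The condition holds if the system is abelian or $4\nmid N$. Systems satisfying it are classified by three integers, which gives Kitchens' theorem with time reversal for these systems, and the exact counts in the abstract (Theorem 5).

When $4\mid N$ there is an obstruction that no recoding removes. The palindromes about an axis $a$ form a subgroup $F_a$. We show that the Haar measure of the product $F_aF_b$ is a conjugacy invariant (Theorem 6), although a conjugacy need not preserve multiplication. Its reciprocal, the *defect*, already separates infinitely many systems over the dihedral group of order 8 with $N=4$ (Theorem 7).

The defect is the only obstruction once memoryless systems may be adjoined. We prove this for every flip of a full shift that shares a fixed point with the shift. Two such flips become conjugate after adjoining memoryless systems if and only if their defects agree, and we determine all defects that occur (Theorem 16). We do not decide whether the auxiliary system can be omitted for group systems of defect 1.

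Kim, Lee, and Park [5] represented flips of shifts of finite type by matrices and computed the periodic point counts used here. Choi and Kim [6] showed that an infinite synchronized system with a flip has infinitely many nonconjugate flips, so our finiteness results depend on the group structure. Ryu [7] gave a Williams decomposition theorem for flips, and showed that the counts do not in general determine conjugacy. Miles [8] studied orbit growth for flips of compact abelian groups. Conjugacy of mixing shifts of finite type was recently shown to be decidable [9], but those conjugacies are not required to commute with a flip.

Three ideas are borrowed. Adjoining auxiliary systems is customary for symmetries of spin chains [10]. Lemmas 11–13 adapt the path methods of Kim and Roush, as presented in [11], to flips. The isometry in Lemma 14 is a form of the Eichler transformation [12].

The remaining sections are arranged as follows. Section 2 gives definitions. Section 3 treats minimal encoders, and Section 4 the defect. Section 5 puts a flip in matrix form, and Section 6 proves the stable classification.

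## 2. GROUP SYSTEMS AND REVERSALS

Let $A$ be a finite group, and let $C$ be a closed subgroup of $A^{\mathbf Z}$ invariant under the shift $(\sigma c)^t=c^{t+1}$. For an interval $I$, let $C^I$ be the normal subgroup of codewords trivial outside $I$. We always assume $C$ is $\ell$-controllable:
$$C=C^{(-\infty,t+\ell]}\,C^{(t,\infty)}\quad\text{for all }t.$$
We call $t-s$ the *degree* of $I=[s,t]$, and put
$$K_I=C^{(-\infty,t)}C^{(s,\infty)},\qquad \Gamma^I=C^I/C^{[s,t)}C^{(s,t]}.$$
The groups $\Gamma^I$ are the granules of [2]. If the degree exceeds $\ell$, then $K_I=C$ and $\Gamma^I$ is trivial. The state group is $\Sigma^t=C/K_{[t-1,t]}$, and the branch group is $C/K_{[t,t]}$. Both are finite, and $C$ is the set of paths in the trellis they form [2]. The number of inputs is
$$N=[C^{[t,\infty)}:C^{(t,\infty)}]=\prod_{k=0}^{\ell}|\Gamma^{[0,k]}|.$$

A *flip system* is a subshift $X$ with a continuous involution $\phi$ such that $\phi\sigma=\sigma^{-1}\phi$. A *conjugacy* is a homeomorphism commuting with both $\sigma$ and $\phi$. After the recoding $x^t\mapsto(x^t,(\phi x)^{-t})$, we may assume $(\phi x)^t=\theta(x^{-t})$ for an involution $\theta$ of the alphabet. For integers $a<b$, put
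$$(\phi_ax)^t=\theta(x^{a-t}),\qquad F_a=\{x:\phi_ax=x\},\qquad \nu(a,b)=|F_a\cap F_b|.$$
The members of $F_a$ are the *palindromes about axis $a$*. The counts $\nu(a,b)$ are finite conjugacy invariants. A flip of $C$ is a *reversal* if $\theta$ is an automorphism of $A$, and an *antireversal* if $\theta$ is an antiautomorphism.

A memoryless, or *standard*, system is given by finite sets $S_0,S_1$, each with an involution $\vartheta$ that has a fixed point. Its points are the sequences $(w_a)_{a\in\mathbf Z}$ with $w_a\in S_a$, where subscripts of $S$ are read modulo 2, and
$$(\sigma w)_a=w_{a+2},\qquad(\phi w)_a=\vartheta(w_{-a}).$$
If $S_a$ has $s_a$ elements, of which $f_a$ are fixed, then
$$\nu(a,b)=f_af_b\prod_{a<j<b}s_j.\tag{1}$$
A *reversible encoder* is a conjugacy from a standard system. Flip systems $X,X'$ are *stably conjugate* if $X\times S$ and $X'\times S'$ are conjugate for some standard systems $S,S'$.

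Let $U_I$ be a set with $|\Gamma^I|$ elements, depending only on the degree of $I$, and let $\mathcal U=\prod_IU_I$. This is the tensor set of [4]. A *minimal encoder* is a shift commuting bijection $E:\mathcal U\to C$ that identifies the shift register trellis with the trellis of $C$. That is, for $I$ of degree 0 or 1, the coset $E(u)K_I$ and the tuple $(u_J)_{J\supseteq I}$ determine each other.

The *stack* $u_a$ consists of the $u_{[s,t]}$ with $s+t=a$. A minimal encoder is reversible if it is a conjugacy from a standard system whose symbols are the stacks.

## 3. REVERSIBLE MINIMAL ENCODERS

### 3.1 Coordinates

For $I=[s,t]$, put $I'=[s-1,t]$, $I''=[s,t+1]$, $I^+=[s-1,t+1]$, and $L_I=C^IK_I$. The modular law gives
$$K_{I'}\cap K_{I''}=L_I,\qquad K_{I'}K_{I''}=K_{I^+},\qquad L_I/K_I\simeq\Gamma^I.\tag{2}$$
Hence $D_I=K_{I^+}/L_I$ is a direct product $D_+\times D_-$, where $D_+$ is the image of $C^{[s,\infty)}$ and $D_-$ is the image of $C^{(-\infty,t]}$. A *coordinate* at $I$ is a map $u_I:C/K_I\to U_I$ that is bijective on each fiber of $C/K_I\to C/L_I$.

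**Lemma 1.** *For any shift invariant family of coordinates, the map $(u_J)_{J\supseteq I}:C/K_I\to\prod_{J\supseteq I}U_J$ is bijective for every $I$. The map $c\mapsto(u_I(c))_I$ is the inverse of a minimal encoder.*

**Proof.** Use descending induction on the degree, starting above $\ell$. By (2), $C/L_I$ is the fiber product of $C/K_{I'}$ and $C/K_{I''}$ over $C/K_{I^+}$. An interval properly containing $I$ contains $I'$ or $I''$, and it contains both exactly when it contains $I^+$. Thus $(u_J)_{J\supsetneq I}$ is bijective on $C/L_I$, and $u_I$ separates each fiber. Degrees 0 and 1 give the isomorphism of trellises. •

### 3.2 The state criterion

For a reversal, consider the following condition.

**(S)** *For each interval $[s,t]$ and each $g\in C^{[s,\infty)}$, some $f\in F_{s+t}$ agrees with $g$ after time $t$.*

It is enough that $f$ and $g$ have the same state at time $t+1$. Indeed, in that case some $h\in C^{(t,\infty)}$ agrees with $f^{-1}g$ after $t$, and we may replace $f$ by $fh\phi_{s+t}(h)$.

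**Theorem 2.** *A system with a reversal has a reversible minimal encoder if and only if (S) holds. It suffices to check (S) for degrees less than $\ell$. A system with an antireversal always has a reversible minimal encoder.*

**Proof.** Let $E$ be a reversible minimal encoder, let $g\in C^{[s,\infty)}$, and put $a=s+t$. Let $u,u',o$ encode to $g,\phi_ag,1$. By minimality, $u_J=o_J$ if $J$ begins before $s$, and $u'_J=o_J$ if $J$ ends after $t$. Define stacks
$$w_b=u_b\ \ (b>a),\qquad w_a=o_a,\qquad w_b=u'_b\ \ (b<a).$$
Then $E(w)\in F_a$. An interval ending after $t$ and belonging to a stack $b\le a$ must begin before $s$. So $w_J=u_J$ for every $J$ ending after $t$, and $E(w)$ agrees with $g$ after $t$. This proves (S).

For the converse and the last assertion, fix $a\in\{0,1\}$ and write $\phi$ for $\phi_a$. List the intervals of stack $a$ as $I_0\supset I_1\supset\dots\supset I_m$, starting with one of degree greater than $\ell$. Put $G_j=C/K_{I_j}$ and $B_j=C/L_{I_j}$. The quotient maps
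$$G_0\leftarrow B_1\leftarrow G_1\leftarrow\dots\leftarrow B_m\leftarrow G_m$$
define a rooted tree with involution $\phi$. The *type* of a fixed vertex is the isomorphism class of its subtree of descendants, together with the involution.

We claim that two fixed vertices $b,b'\in B_j$ with the same parent have the same type. It suffices to find a map $c\mapsto xcy$ that commutes with $\phi$ and takes $b$ to $b'$. Let $I=I_j=[s,t]$. Then $b'b^{-1}\in D_I$, and $\phi$ exchanges $D_+$ and $D_-$. If the degree is at least $\ell$, then $D_I$ is trivial.

For a reversal, $b'b^{-1}$ is fixed, so it is the image of $g\phi(g)$ for some $g\in C^{[s,\infty)}$. The palindrome $f$ in (S) agrees with $g\phi(g)$ outside $I$, so it has the same image in $D_I$. Use $c\mapsto fc$.

For an antireversal, write $b'=d_+bd_-$ with unique $d_\pm\in D_\pm$. Applying $\phi$ gives $d_-=\phi(d_+)$. Lift $d_+$ to $g\in C$ and use $c\mapsto gc\phi(g)$. This proves the claim.

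We now choose coordinates inductively, so that $\pi_j=(u_{I_1},\dots,u_{I_j})$ has two properties on $G_j$:

- $\pi_j\phi=\vartheta_j\pi_j$ for an involution $\vartheta_j$ of $U_{I_1}\times\dots\times U_{I_j}$;
- fixed vertices with the same value of $\pi_j$ have the same type.

Given a value $w$ of $\pi_{j-1}$, consider the vertices of $B_j$ whose parents have value $w$. We must label the children of each of them bijectively by $U_{I_j}$.

If $\vartheta_{j-1}w\ne w$, choose labels arbitrarily for one of these two values, and transport them by $\phi$ to the other. Put $\vartheta_j(w,i)=(\vartheta_{j-1}w,i)$.

If $\vartheta_{j-1}w=w$, the fixed vertices under consideration all have the same type, by the claim and induction. Label the children of one of them, and transport the labels to the others by isomorphisms of subtrees. Then $\phi$ acts on all these labels by one involution $\vartheta^w$. Take $\vartheta^w$ to be the identity if there are no such fixed vertices. For each nonfixed pair $\{b,\phi b\}$, label the children of $b$ arbitrarily and put $u_{I_j}(\phi x)=\vartheta^wu_{I_j}(x)$. Finally put $\vartheta_j(w,i)=(w,\vartheta^wi)$. Both properties now hold for $j$.

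Do this for $a=0,1$ and shift the coordinates to all intervals. Lemma 1 gives a minimal encoder, and $u_a(\phi_ac)=\vartheta u_a(c)$ for every $a$, where $\vartheta$ is the last involution constructed for that parity. Since $\phi_0=\phi_a\sigma^{-a}$, we get $u_a(\phi_0c)=\vartheta u_{-a}(c)$. •

**Corollary 3.** *Condition (S) holds if the commutator subgroup of the alphabet $\{c^0:c\in C\}$ has odd order. In particular, it holds if $C$ is abelian or $4\nmid N$.*

**Proof.** Given $g\in C^{[s,\infty)}$, put $x=g\phi_{s+t}(g)$ and $z=x^{-1}\phi_{s+t}(x)$. Then $z$ is a commutator, lies in $C^{[s,t]}$, and is inverted by $\phi_{s+t}$. If $z$ has odd order, let $y$ be its square root in $\langle z\rangle$. Then $xy$ is the required palindrome.

Suppose $4\nmid N$. By controllability the alphabet is a quotient of $G=C^{[-\ell,\ell]}$. Adjoining the subgroups $C^J$ in order of degree gives a normal series of $G$ whose factors are quotients of granules. If $N$ is odd, so is $|G|$.

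Otherwise exactly one degree $k$ has granules of even order, and that order is twice an odd number. Such a group has a characteristic subgroup of index 2. Factor out the $C^J$ of degree less than $k$, and then the odd order normal subgroups of the images of those of degree $k$. The kernel has odd order. The latter images now have order at most 2 and are normal, so they generate a central 2-subgroup of odd index. By the Schur–Zassenhaus theorem it is a direct factor. Thus $[G,G]$ has odd order. •

### 3.3 Classification

**Lemma 4.** *For a reversal satisfying (S), the standard system constructed in Theorem 2 has $f_a\mid s_a$.*

**Proof.** Keep the notation of that proof. Let $\rho$ be the product of the $|U_J|$ over those $J\supseteq I_m$ in stacks $b>a$. By Lemma 1, $|G_m|=s_a\rho^2$. Each $\vartheta_j$ extends $\vartheta_{j-1}$. Hence, for a palindrome, the coordinates $J\supseteq I_m$ in stacks $b>a$ are arbitrary and determine those in stacks $b<a$. So the image $\bar F$ of $F_a$ in $G_m$ has order $f_a\rho$.

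The group $G_m$ has a normal series with factors $D_{I_j}$ and $\Gamma^{I_j}$, so $\prod_j|D_{I_j}|=\rho^2$. Intersect this series with $\bar F$. By (S), the factor induced in $D_{I_j}$ is its whole fixed subgroup, of order $|D_{I_j}|^{1/2}$. Therefore $f_a$ is a product of orders of subgroups of the $\Gamma^{I_j}$, and it divides $s_a$. •

**Theorem 5.** *Two systems with reversals satisfying (S) are conjugate if and only if they have the same $\nu(0,1)$, $\nu(0,2)$, and $\nu(1,3)$. The number of conjugacy classes of systems with a reversal and $N$ inputs is $\tau(N)^2$ for odd $N$, and $\tau(N)^2/2$ for $N\equiv2\pmod4$.*

**Proof.** By (1), the three counts are $f_0f_1$, $f_0^2s_1$, and $f_1^2s_0$. Since $f_a\mid s_a$ and $f_a\equiv s_a\pmod2$, each standard system is a product of standard systems whose parameters are powers of a single prime. Consider one prime. Equality of the counts gives
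$$(s_0',f_0',s_1',f_1')=(\lambda^2s_0,\lambda f_0,\lambda^{-2}s_1,\lambda^{-1}f_1),$$
and after exchanging the two systems we may assume $\lambda$ is an integer. Let $|R|=\lambda$. Then $S_0'\simeq R\times S_0\times R$ and $S_1\simeq R\times S_1'\times R$, where the involutions exchange the two copies of $R$. Regrouping the symbols gives a conjugacy.

Now let $4\nmid N$, so that (S) holds. Since $N=s_0s_1$, the class is determined by $(f_0f_1,\ f_0s_1/f_1)$. This is a pair of divisors of $N$, and the first is even if $N$ is even.

For a prime $p$, consider over $\mathbf Z_p$ the system $c^t=x^t$ with $\theta=\pm1$, and the system $c^t=(x^t,x^{t+1})$ with $\theta(\alpha,\beta)=\pm(\beta,\alpha)$. For odd $p$ they give the pairs $(p,p),(1,1),(p,1),(1,p)$. For $p=2$ they give $(2,2),(2,1)$. Their products realize all the permitted pairs. •

## 4. PALINDROMES AND THE DEFECT

A *full flip* is a flip system with $\nu(0,1)>0$ whose underlying subshift is conjugate to a full $N$-shift. Every group system with a reversal is a full flip, by Lemma 1. Section 5 shows that every full flip has positive constants $\kappa_a$, depending only on the parity of $a$, such that $\nu(a,b)=\kappa_a\kappa_bN^{(b-a)/2}$ for all large $b-a$. Define the *defect* by
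$$d(a,b)=\frac{\nu(a,b)}{\kappa_a\kappa_bN^{(b-a)/2}}.$$
The defect is multiplicative under products, and equals 1 for a standard system by (1). So it is an invariant of stable conjugacy.

**Theorem 6.** *Let $C$ have a reversal, and let $\mu$ be its Haar probability measure. Then $F_aF_b$ is open and closed, and*
$$d(a,b)=1/\mu(F_aF_b).$$
*Moreover, $F_aF_b=C$ if $b-a>2\ell$.*

**Proof.** For $w=R-L+1\ge0$, the normal subgroup $O[L,R]=C^{(-\infty,L)}\times C^{(R,\infty)}$ is open, of index $|\Sigma|N^w$. Choose $L+R=a$ and put $n=b-a$. Let $O=O[L,R]$ and
$$O_a=F_a\cap O=\{x\phi_a(x):x\in C^{(R,\infty)}\},$$
$$O_b=F_b\cap O[L,R+n]=\{y\phi_b(y):y\in C^{(-\infty,L)}\}.$$
Increasing $w$ by 2 multiplies $[F_a:O_a]$ by $N$. So this index is $\gamma_aN^{w/2}$, where $\gamma_a$ depends only on the parity of $a$. Likewise $[F_b:O_b]=\gamma_bN^{(w+n)/2}$.

Multiplication $O_a\times O_b\to O$ is bijective. Indeed, write an element of $O$ as $c_-c_+$. We must solve $\phi_a(x)y=c_-$ and $x\phi_b(y)=c_+$. Eliminating $y$ gives
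$$x=c_+\,\phi_b(c_-)^{-1}\,\sigma^{-n}(x).$$
The right side is a contraction of $C^{(R,\infty)}$, so there is exactly one solution.

Consequently each pair of cosets $fO_a\subseteq F_a$ and $O_bf'\subseteq F_b$ multiplies bijectively onto a coset of $O$. Each element of $F_aF_b$ has exactly $\nu(a,b)$ factorizations. Counting cosets gives
$$\nu(a,b)\,\mu(F_aF_b)=\frac{[F_a:O_a][F_b:O_b]}{[C:O]}=\frac{\gamma_a\gamma_b}{|\Sigma|}N^{n/2}.\tag{3}$$

Now take $R=\lfloor a/2\rfloor$ and $b-a>2\ell$. Any codeword agrees through time $R$ with some $y\in C^{(-\infty,R+\ell]}$, and hence with $y\phi_b(y)\in F_b$. Thus $C=OF_b=O_aO_bF_b\subseteq F_aF_b$. Equation (3) then shows $\kappa_a=\gamma_a|\Sigma|^{-1/2}$, and the formula follows. •

**Theorem 7.** *If $4\mid N$, there are infinitely many systems with a reversal and $N$ inputs, no two stably conjugate, and none stably conjugate to a standard system. The bound $2\ell$ in Theorem 6 is sharp.*

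**Proof.** Write the dihedral group $D$ of order 8 as triples over $\mathbf Z_2$, with
$$(\alpha,\beta,\gamma)(\alpha',\beta',\gamma')=(\alpha+\alpha',\beta+\beta',\gamma+\gamma'+\alpha\beta').$$
It has the involutory automorphism $\theta(\alpha,\beta,\gamma)=(\beta,\alpha,\gamma+\alpha\beta)$. For $m\ge1$, let $C_m$ consist of the sequences
$$c^t=(x^t,x^{t+m},z^t),$$
where $x,z$ are arbitrary binary sequences. This is an $m$-controllable group system with $N=4$, and $\theta$ defines a reversal.

A triple fixed by $\theta$ has $\alpha=\beta=0$. So the homomorphism $c\mapsto x^m$ vanishes on both $F_0$ and $F_{2m}$, and $d(0,2m)\ge2$. By Theorem 6, $2m$ is the largest value of $b-a$ at which $d(a,b)\ne1$. Thus the defect determines $m$. For general $N$, multiply by the full shift over $\mathbf Z_{N/4}$ with $\theta$ the identity. •

**Example 8.** A reversible encoder can exist when no minimal one does. Over $D\times\mathbf Z_2^3$, take
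$$c^t=(x^t,x^{t+1},z^t;y^{t-1},y^t,y^{t+1}),$$
$$\theta(\alpha,\beta,\gamma;\eta_1,\eta_2,\eta_3)=(\beta,\alpha,\gamma+\alpha\beta+\eta_2;\eta_3,\eta_2,\eta_1).$$
Every member of $F_0$ has $x^1=y^0$. So (S) fails on $[0,0]$ for the codeword whose only nonzero input is $x^1$. However, the substitution $\tilde y^t=y^t+x^tx^{t+1}$ gives a standard system. Its even symbols are $(\tilde y,z)$, with $\vartheta(\tilde y,z)=(\tilde y,z+\tilde y)$, and its odd symbols are the $x^t$.

## 5. THE MATRIX FORM OF A FLIP

### 5.1 Quadruples

A *quadruple* $Z=(P,p,Q,q)$ on a finite set $V$ consists of two symmetric matrices $P,Q$ and two column vectors $p,q$. Entries are rational unless stated otherwise. We call $Z$:

- *positive* if all entries are positive;
- *admissible* if all entries are nonnegative, $p_v>0$ implies $P_{vv}>0$, and $q_v>0$ implies $Q_{vv}>0$;
- *integral* if all entries are nonnegative integers and all $P_{vv}-p_v$ and $Q_{vv}-q_v$ are nonnegative and even.

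A *scalar* is a positive quadruple with $|V|=1$, and $\mathbf 1=(1,1,1,1)$. Tensor products are taken in each of the four places.

For integral $Z$, draw $P_{vw}$ edges from $v$ to $w$, with a direction reversing involution $e\mapsto\bar e$ that fixes $p_v$ loops at $v$. Do the same for $Q,q$. Let $X(Z)$ consist of the walks $(e_j)$ that use $P$-edges for even $j$ and $Q$-edges for odd $j$. The shift moves two places, and $(\phi e)_j=\bar e_{-j}$. Tensor products give products of flip systems, and integral scalars give standard systems. The next lemma is a variant of the representation in [5].

**Lemma 9.** *Every full flip is conjugate to some $X(Z)$ for which $p^{\mathsf T}q>0$ and $PQ$ is primitive with exactly one nonzero eigenvalue, counting multiplicity.*

**Proof.** Choose $n\ge1$ so that the subshift is defined by its words of length $2n+1$. A bar will denote the mirror image of a word, with $\theta$ applied to its letters. Let $V$ be the set of words of length $2n$.

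A word of length $2n+1$ is a $P$-edge from the mirror image of its first $2n$ letters to its last $2n$ letters. A word $w\in V$ is a $Q$-edge from $w$ to $\bar w$. The conjugacy is
$$e_{2t}=x^{[t-n,t+n]},\qquad e_{2t+1}=x^{[t-n+1,t+n]}.$$
The matrix $PQ$ is a higher block presentation of the subshift, so it is primitive and $\operatorname{tr}(PQ)^k=N^k$. Finally $p^{\mathsf T}q=\nu(0,1)$. •

Let $H=H_0\oplus H_1$, where both summands are $\mathbf Q^V$. Vectors in $H_i$ have *parity* $i$. Put
$$\langle(x,y),(x',y')\rangle=x^{\mathsf T}y'+y^{\mathsf T}x',\quad T(x,y)=(Py,Qx),\quad v_0=(p,0),\quad v_1=(0,q).$$
A quadruple with a choice of basis forgotten is the same as a space of this form, with a self-adjoint parity changing operator $T$ and vectors $v_i\in H_i$. A change of basis $g$ acts on $H$ by $g\oplus g^{-\mathsf T}$, and on quadruples by
$$gZ=(gPg^{\mathsf T},\,gp,\,g^{-\mathsf T}Qg^{-1},\,g^{-\mathsf T}q).$$
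The *moments* of $Z$ are
$$m(a,b)=\langle T^{b-a-1}v_a,v_b\rangle,$$
with subscripts modulo 2. They multiply under tensor products. For integral $Z$ they equal $\nu(a,b)$, since they count walks $e_a,\dots,e_b$ whose first and last edges are fixed.

For a rectangular matrix $R$, the two quadruples
$$(RP'R^{\mathsf T},Rp',Q,q)\quad\text{and}\quad(P',p',R^{\mathsf T}QR,R^{\mathsf T}q)\tag{4}$$
have the same moments, and their matrix products have the same nonzero eigenvalues. If both are admissible and $R$ is nonnegative and rational, we call (4) a *move*. Write $Z\approx Z'$ if a chain of moves, in either direction, joins them. This relation respects tensor products and the exchange of $(P,p)$ with $(Q,q)$.

**Lemma 10.** *If $Z\approx Z'$, there is an integral scalar $\mathbf s$ such that $Z\otimes\mathbf s$ and $Z'\otimes\mathbf s$ are integral and define conjugate flip systems.*

**Proof.** First suppose that $R$ has integer entries and both sides of (4) are integral. An edge of $RP'R^{\mathsf T}$ can be taken to be a path consisting of an $R$-edge, a $P'$-edge, and a reversed $R$-edge. Mirror image fixes $(Rp')_v$ of these paths at $v$. The same holds for $R^{\mathsf T}QR$. So both systems are regroupings of the walks with repeating pattern $P',R^{\mathsf T},Q,R$, and they are conjugate.

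In general, let $n$ be a common denominator for all entries occurring in the chain. Take $\mathbf s=(\alpha,\beta,\alpha,\beta)$, where $\beta=2n^2$ and $\alpha$ is a large multiple of $2n^3$. After tensoring with $\mathbf s$, the two sides of (4) are joined, by the integer matrices $nR$ and $nI$ respectively, to
$$(\alpha n^{-2}P',\ \beta n^{-1}p',\ \alpha n^2R^{\mathsf T}QR,\ \beta nR^{\mathsf T}q).$$
All three quadruples have even integer entries. By admissibility they are integral when $\alpha$ is large. •

We call $Z$ *normalized* if $H$ is an orthogonal sum of $T$-invariant graded spaces $\operatorname{span}(e_0,e_1)\oplus H^{\rm nil}$, where $T$ is nilpotent on $H^{\rm nil}$ and
$$e_i\in H_i,\quad \langle e_0,e_1\rangle=1,\quad Te_i=e_{1-i},\quad v_i-e_i\in H^{\rm nil}.$$
Suppose $Z$ has the properties in Lemma 9, and choose positive Perron vectors $e_0,e_1$ of $PQ,QP$ with $\langle e_0,e_1\rangle=1$. They can be chosen rational. Dividing $P,p,Q,q$ by suitable positive rationals normalizes $Z$. Thus $Z=\mathbf s\otimes\hat Z$, with $\mathbf s$ a scalar and $\hat Z$ normalized.

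The moments of $\mathbf s$ have the form $\kappa_a\kappa_bN^{(b-a)/2}$, and those of $\hat Z$ equal 1 for large $b-a$. This proves the existence of the constants in Section 4. It also shows that the defect is the moment function of $\hat Z$.

### 5.2 Positive quadruples

**Lemma 11.** *If $Z$ is admissible, $PQ$ is primitive, and $p^{\mathsf T}q>0$, then $Z$ is equivalent to a positive quadruple.*

**Proof.** Regard $P$ and $Q$ as graphs in two colors. Call $v$ *$P$-marked* if $p_v>0$. Call it *$P$-full* if it is also $P$-adjacent to every vertex. Let $\delta_v$ denote a coordinate vector. We use two moves and their versions with the colors exchanged. Neither destroys an adjacency or a mark.

(A) Given a vertex $u$, put $r=Q\delta_u$ and $R=\binom{I}{r^{\mathsf T}}$. Replace $Z$ by $(RPR^{\mathsf T},Rp,\tilde Q,\tilde q)$, where
$$\tilde Q=\begin{pmatrix}Q-\frac13(\delta_ur^{\mathsf T}+r\delta_u^{\mathsf T})&\frac13\delta_u\\ \frac13\delta_u^{\mathsf T}&0\end{pmatrix},\qquad \tilde q=\binom q0.$$
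This is admissible, and $R^{\mathsf T}\tilde QR=Q$, $R^{\mathsf T}\tilde q=q$. The new vertex is $Q$-adjacent to $u$. It inherits the $P$-adjacencies and $P$-marks of all $Q$-neighbors of $u$.

(B) If $w$ is $Q$-full, replace $Z$ by $RZ$, where $R$ is the identity plus a small positive rational constant in every entry of column $w$. This changes $Q$ only in row and column $w$, and $q$ only at $w$, and these entries stay positive. Every $P$-neighbor of $w$ becomes $P$-adjacent to every vertex. If $w$ is $P$-marked, then $P$ and $p$ become positive.

Choose $o_0$ marked in both colors. It has a loop in each. Let color $k$ mean $Q$ for even $k$ and $P$ for odd $k$. Create $o_{k+1}$ by applying (A) to $o_k$ in color $k$.

We claim that, in color $k$, the vertex $o_k$ is marked and adjacent to $o_0,\dots,o_k$. Suppose this is known through $k$. Then $o_j$ is adjacent to $o_{j-1}$ in both colors for $1\le j\le k$, and $o_0$ is adjacent to itself. So $o_{k+1}$ inherits, in color $k+1$, adjacency to $o_0,\dots,o_k$. It inherits a mark from $o_0$, and so also has a loop. This proves the claim.

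By induction, $o_k$ is also adjacent in color $k$ to every original vertex reached from $o_0$ by an alternating walk of $k+1$ edges starting in color $Q$. By primitivity, $o_k$ is full in color $k$ for some large odd $k$. Stop creating vertices there.

Applying (B) at $o_k$ makes $o_{k-1}$ full in color $k-1$. Continue until $o_0$ is $Q$-full. Applying (B) at $o_0$ once in each color makes everything positive. •

**Lemma 12.** *Let $\mathcal K$ be a compact set of positive real quadruples on $V$. Then $gZ\approx Z$ for all rational $Z\in\mathcal K$ and all rational $g$ in some neighborhood of $I$. Consequently, if $Z$ and $g$ are rational and a path $g_s$ from $I$ to $g$ in $GL(V,\mathbf R)$ keeps $g_sZ$ positive, then $gZ\approx Z$.*

**Proof.** Choose a rational matrix $R$ near $I$, with positive entries, such that $RZ$ is positive for all $Z\in\mathcal K$. For $g$ near $I$, both $gZ$ and $Rg^{-1}$ are positive. Then
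$$Z\approx RZ=(Rg^{-1})(gZ)\approx gZ.$$
For the last assertion, take a compact positive neighborhood of $\{g_sZ\}$, subdivide the path finely, and approximate the subdivision points by rational matrices. •

**Lemma 13.** *(i) A normalized quadruple with all moments 1 becomes positive and equivalent to $\mathbf 1$ after a rational change of basis. Its original entries may have either sign.*

*(ii) A positive normalized quadruple with $v_i=e_i$ is equivalent to $\mathbf 1$.*

**Proof.** (i) Use induction on $n=|V|$, the case $n=1$ being clear. The vectors $v_i-e_i$ generate a totally isotropic $T$-invariant graded subspace of $H^{\rm nil}$. Choose a nonzero homogeneous $x\in\ker T$, inside this subspace if it is nonzero. Then $x$ is orthogonal to $v_0$ and $v_1$. By symmetry assume $x\in H_1$.

In a basis adapted to the normalization, with $x$ the last dual vector, the last row and column of $P$ and the last entry of $p$ vanish. Deleting that coordinate gives a normalized $Z'$ with all moments 1, by (4). By induction, a change of the first $n-1$ basis vectors makes $Z'$ positive and equivalent to $\mathbf 1$.

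Now replace the last two basis vectors of $H_0$ by $\frac12\delta_{n-1}\pm\epsilon\delta_n$. In the new basis, $P=RP'R^{\mathsf T}$ and $p=Rp'$, where $R$ repeats the last coordinate. These are positive. For small $\epsilon$, so are $Q$ and $q$, and $R$ gives a move to $Z'$.

(ii) Assume $n\ge2$. By (i), choose $g$ with $gZ$ positive and $gZ\approx\mathbf 1$. After reordering coordinates, $\det g>0$. The set
$$\{k:\det k>0,\ ke_0>0,\ k^{-\mathsf T}e_1>0\}$$
is path connected. Indeed, it fibers over the connected set of positive pairs $(x,y)$ with $x^{\mathsf T}y=1$, with fiber $GL^+_{n-1}(\mathbf R)$. Choose a path $g_s$ in it from $I$ to $g$.

On $H^{\rm nil}$, the operator $T$ has zero diagonal blocks and symmetric off-diagonal blocks. It is therefore a nilpotent element of the symplectic Lie algebra. By the Jacobson–Morozov theorem [13, Ch. III], that algebra contains an element $h$ with $[h,T]=2T$. Its block diagonal part has the same property, and is an infinitesimal change of basis.

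Exponentiating gives changes of basis $k_r$, for $r\ge0$, that fix $e_0,e_1$ and satisfy
$$k_rZ=(1-e^{-2r})Z_\infty+e^{-2r}Z,\qquad Z_\infty=(e_0e_0^{\mathsf T},e_0,e_1e_1^{\mathsf T},e_1).$$
By convexity, $k_rZ$ and $gk_rZ$ are positive for all $r\ge0$. Every $g_sZ_\infty$ is positive, so for large $r$ every $g_sk_rZ$ is positive. Apply Lemma 12 to the resulting path from $I$ to $k_r$ to $gk_r$ to $g$. •

## 6. THE STABLE CLASSIFICATION

### 6.1 Correctors

Moves preserve moments, but a path between two quadruples usually does not. We will follow such a path while recording each small change of moments in an extra tensor factor.

Fix an even $M\ge2$. Let $\Omega_M$ be the multiplicative group of positive real functions $\eta(a,b)$, for $a<b$, such that
$$\eta(a,b)=\eta(a+2,b+2)=\eta(b,2b-a),\qquad \eta(a,b)=1\ \text{ if }b-a>M.$$
It is a finite product of copies of the positive reals. It contains the moment function of any positive normalized quadruple with $T^MH^{\rm nil}=0$.

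Define a normalized quadruple $Y_\eta$ as follows. Its nilpotent part has basis $T^ky_i,T^kw_i$, for $i\in\{0,1\}$ and $0\le k<M$. Here $y_i,w_i$ have parity $i$, and $T^My_i=T^Mw_i=0$. The only nonzero pairings in this basis are
$$\langle T^ky_i,T^{M-1-k}w_i\rangle=1.$$
Its vectors are
$$v_i^\eta=e_i+y_i+\frac12\sum_{n=1}^M\bigl(\eta(i,i+n)-1\bigr)T^{M-n}w_{i+n}.$$
Substitution shows that its moment function is $\eta$. By Lemma 13(i), we can fix a basis in which $Y_1$ is positive and $Y_1\approx\mathbf 1$. In that basis $Y_\eta$ is positive for all $\eta$ near 1.

**Lemma 14.** *Let $\mathcal K$ be a compact set of positive normalized real quadruples, all with the same rational $P,Q,e_0,e_1$, and with $T^MH^{\rm nil}=0$. If $Z,Z'\in\mathcal K$ are rational and sufficiently close, then*
$$Z'\approx Z\otimes Y_\eta,\qquad\eta=m_{Z'}/m_Z.$$
*The required closeness depends only on $\mathcal K$ and the chosen correctors.*

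**Proof.** The quadruples $Z'\otimes Y_1$ and $Z\otimes Y_\eta$ have the same matrices and the same moments. Work in their common space, and again call its operator $T$. Their vectors are $\hat v_i=v_i'\otimes v_i^1$ and $\hat v_i+d_i$, where
$$d_i=(v_i-v_i')\otimes v_i^1+v_i\otimes(v_i^\eta-v_i^1).$$
Put $\hat w_i=e_i\otimes w_i$. Both $d_i$ and $\hat w_i$ are killed by $T^M$.

Let $\Lambda=\mathbf Q[z]/(z^M)$ act on $\ker T^M$ by $z=T$. When at least one of $x,y$ lies in $\ker T^M$, define
$$[x,y]=\sum_{k=0}^{M-1}\langle T^kx,y\rangle z^{M-1-k}\in\Lambda.$$
This pairing is symmetric, satisfies $[Tx,y]=z[x,y]$, and has $\langle x,y\rangle$ as its coefficient of $z^{M-1}$. By construction,
$$[\hat v_i,\hat w_j]=\delta_{ij},\qquad[\hat w_i,\hat w_j]=[d_i,\hat w_j]=0.\tag{5}$$
For the last identity, $v_i-v_i'$ is orthogonal to $e_0,e_1$, and $v_i^\eta-v_i^1$ lies in the isotropic span of the $T^kw_j$. Put $c_{jk}=[\hat v_j,d_k]$. Equality of moments gives
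$$c_{jk}+c_{kj}+[d_j,d_k]=0.\tag{6}$$

Define $g=I+D$, where
$$Dx=\sum_j[x,\hat w_j]d_j-\sum_j[x,d_j]\hat w_j+\sum_{j,k}[x,\hat w_j]c_{jk}\hat w_k.$$
Then $g$ commutes with $T$, and (5) gives $g\hat v_i=\hat v_i+d_i$. Since $M$ is even, the pairing $[x,y]$ of homogeneous vectors contains only powers of $z$ whose parity is the sum of their parities. So $g$ preserves parity. By (5) and (6),
$$[Dx,y]+[x,Dy]+[Dx,Dy]=\sum_{j,k}[x,\hat w_j][y,\hat w_k]\bigl(c_{jk}+c_{kj}+[d_j,d_k]\bigr)=0.$$
Thus $g$ is an isometry. It is therefore a rational change of basis taking $Z'\otimes Y_1$ to $Z\otimes Y_\eta$.

As $Z'-Z$ tends to zero, the $d_i$ tend to zero and $g$ tends to $I$, uniformly on $\mathcal K$. Lemma 12, applied to $\mathcal K\otimes Y_1$, finishes the proof. •

**Lemma 15.** *Positive normalized quadruples with the same moments are equivalent.*

**Proof.** Call them $Z,Z'$, and choose $M$ large enough for both. Apply Lemma 14 to the family $Y_\eta$, with $\eta$ in a small compact neighborhood of 1. We obtain a box
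$$\mathcal B=\{\eta:|\log\eta(a,b)|\le\epsilon\text{ for all }a<b\}$$
such that
$$Y_{\eta\zeta}\approx Y_\eta\otimes Y_\zeta\qquad\text{for rational }\eta,\zeta\in\mathcal B.\tag{7}$$

If rational $\zeta_1,\dots,\zeta_r\in\mathcal B$ have product 1, then $\bigotimes_jY_{\zeta_j}\approx\mathbf 1$. To see this, use (7) to split each $\zeta_j$ into factors differing from 1 in a single coordinate of $\Omega_M$. In one coordinate, a factor above 1 and a factor below 1 can be merged, and their product stays in $\mathcal B$. Repeated merging leaves only copies of $Y_1$.

The segment from $(P,e_0,Q,e_1)$ to $Z$ consists of positive normalized quadruples. Its initial point is equivalent to $\mathbf 1$ by Lemma 13(ii). Subdividing the segment and using Lemma 14 gives
$$Z\approx\bigotimes_jY_{\eta_j},\qquad \eta_j\in\mathcal B,\qquad\prod_j\eta_j=m_Z.$$
There is a similar expression for $Z'$, with the same product. Put $W=\bigotimes_jY_{\eta_j^{-1}}$. By the preceding paragraph, both $Z\otimes W$ and $Z'\otimes W$ are equivalent to $\mathbf 1$. Hence
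$$Z\approx Z\otimes W\otimes Z'\approx Z'.\qquad\bullet$$

### 6.2 Full flips and group systems

**Theorem 16.** *Let $X,X'$ be full flips.*

*(i) They are stably conjugate if and only if their defects agree.*

*(ii) There is a standard system $S$ with $X\times S$ conjugate to $X'\times S$ if and only if all their counts $\nu(a,b)$ agree.*

*(iii) The defects of full flips are exactly the rational valued members of $\bigcup_M\Omega_M$. Thus the stable conjugacy classes form a group under products, isomorphic to a countably infinite direct sum of copies of $\mathbf Q_{>0}^{\times}$.*

**Proof.** Necessity in (i) and (ii) follows from (1) and multiplicativity. By Lemmas 9 and 11, $X$ and $X'$ are represented by quadruples
$$Z\approx\mathbf s\otimes\hat Z,\qquad Z'\approx\mathbf s'\otimes\hat Z',$$
where $\mathbf s,\mathbf s'$ are scalars and $\hat Z,\hat Z'$ are positive and normalized.

If the defects agree, Lemma 15 gives $\hat Z\approx\hat Z'$, so $Z\otimes\mathbf s'\approx Z'\otimes\mathbf s$. Apply Lemma 10, and then tensor with a further integral scalar so that both scalar factors are integral. This proves (i).

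If the counts agree, so do the defects, and so do the moments of $\mathbf s$ and $\mathbf s'$. As in Theorem 5, these scalars then differ by a move with $R=(\lambda)$, now with $\lambda$ a positive rational. Hence $Z\approx Z'$, and Lemma 10 gives (ii).

Every defect is a rational member of some $\Omega_M$. Conversely, any such $\eta$ is a product of rational $\eta_j$ near 1. The positive quadruple $\bigotimes_jY_{\eta_j}$ has moments $\eta$. It has the same matrices as $\bigotimes_jY_1$, which is equivalent to $\mathbf 1$. By Lemma 10, after tensoring with a suitable scalar it is integral and its underlying subshift is conjugate to a full shift. It defines a full flip with defect $\eta$. •

Combining Theorems 6 and 16 answers the question of the introduction when auxiliary systems are allowed.

**Corollary 17.** *Let $C$ be an $\ell$-controllable group system with a reversal. The following are equivalent.*

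*(i) For some standard system $S$, the product $C\times S$ has a reversible encoder.*

*(ii) $C=F_aF_b$ for all $a\ne b$.*

*(iii) $C=F_aF_b$ for $a\in\{0,1\}$ and $1\le b-a\le2\ell$.*

*More generally, two $\ell$-controllable group systems with reversals are stably conjugate if and only if they have the same measures $\mu(F_aF_b)$ for the pairs in (iii).*

**Proof.** Statement (i) says that $C$ is stably conjugate to the one point system, which by Theorem 16 means $d=1$. Theorem 6 identifies $d(a,b)$ with $1/\mu(F_aF_b)$ and shows that it equals 1 for $b-a>2\ell$. An open and closed set of full Haar measure is all of $C$. Shifting reduces $a$ modulo 2, and inversion exchanges $F_aF_b$ with $F_bF_a$. The last assertion follows in the same way. •

Condition (S) implies these conditions, and Example 8 shows that it is strictly stronger. It remains open whether $S$ can always be omitted in Corollary 17(i).
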